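# Calibration Sets That Forget: Exactly Independent Online Conformal p-values under Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online conformal p-values are independent when the calibration set keeps every past null observation, but such a set cannot follow a drifting null. A sliding window follows the drift and loses independence. We show that both properties can be had. Random-eviction calibration (REC) adds each confirmed null to a set of $n$ points and then removes one of the $n+1$ points at random. Its null p-values are exactly i.i.d. uniform under exchangeability, and also, with weights, under known time-varying covariate shift. Geometric forgetting is necessary among data-independent rules of fixed size, and a hard expiry date is impossible for nonempty calibration sets. Under unknown drift, we bound the relative entropy between the *entire* p-value sequence and an i.i.d. uniform sequence. For Hölder drifts of a Gaussian mean, the bound is minimax optimal up to a constant among all constructions of the same accuracy. Finite-sample error bounds for online testing with feedback follow.

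## 1 Introduction

Screening, anomaly detection and model monitoring often compare each new observation with past observations known to be normal. In the formulation of Lu et al. (2025), a covariate $X_t$ arrives, a conformal p-value $p_t$ is computed, and a decision $\delta_t=\mathbb I\{p_t\le\alpha_t\}$ is made. The state $\theta_t$ is then revealed, with $\theta_t=0$ for a null. If $V(T)$ and $R(T)$ count false and total rejections, the goal is to control

$$
\mathrm{FDR}(T)=\mathbb E\frac{V(T)}{1\vee R(T)}\qquad\text{or}\qquad \mathrm{mFDR}(T)=\frac{\mathbb E V(T)}{\mathbb E[1\vee R(T)]}.
$$

Their guarantee uses independence of the null p-values, which they obtain by keeping every confirmed null forever. Their Appendices C.3 and C.4 describe three difficulties with this design.

- **Unknown drift.** Old calibration points become misleading, while a sliding window makes the p-values dependent.
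- **Known covariate shift.** The exact weights for a growing calibration set involve a sum over all permutations of the past.
- **Learned scores.** Training must treat past nulls symmetrically, which excludes online gradient descent.

All three come from retaining every null in the calibration set. We therefore ask: *can a calibration set forget while its p-values stay exactly independent, and how much drift can it then tolerate?*

### 1.1 Our contributions

- **Exact independence with bounded memory.** REC stores $n$ points and produces i.i.d. uniform null p-values (Theorem 1). It handles known time-varying shifts with $O(n)$ score and weight evaluations per step. Any algorithm may train the score on the evicted points.
- **Necessity.** Deterministic rules of bounded size can keep independence only by losing a factor $\log n$ in accuracy. Data-independent rules of fixed size must forget at exactly the rate of REC. No rule with nonempty calibration sets can bound the age of its points (Theorem 2).
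- **Optimal joint validity under drift.** We bound the distance of the whole p-value sequence from the i.i.d. uniform law (Theorem 3), and prove a matching minimax lower bound (Theorem 4). For example, let a Gaussian mean move linearly by one standard deviation over $T$ tests. The relative entropy is at most $n(n+1)/(2T)$ for REC, and at least of order $T$ for the growing set.

### 1.2 Related works

**Independent conformal p-values.** Independence of sequential ranks is classical (Barndorff-Nielsen, 1963). It underlies conformal test martingales and online compression models (Vovk et al., 2005). Weighted p-values come from Tibshirani et al. (2019). Prinster et al. (2025) prove their independence for growing sets under a sufficiency condition, using oracle weights that are intractable in general. Our proof of Theorem 1 uses the same conditioning on a multiset as these works. The added step is to redraw the test point from its conditional law and discard the redrawn point.

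**Conformal inference under drift.** Existing guarantees concern marginal coverage (Barber et al., 2023; Cheng et al., 2026), long-run error frequencies (Gibbs and Candès, 2021; Humbert et al., 2025), or training-conditional regret (Liang et al., 2026). We know of no earlier bound or minimax rate for the joint law of the p-values under drift. Such a bound applies at once to every procedure that is a function of them.

**Borrowed tools.** Random replacement is a known way to sample a stream with exponential bias (Aggarwal, 2006), and Barber et al. (2023) use a random swap with the test point. Theorem 1 resembles Burke's (1956) output theorem for queues. Our entropy argument rests on Han's (1978) inequality, which plays a similar role for thermostatted particle systems (Bonetto et al., 2014). The lower bound adapts Assouad's method (Tsybakov, 2009).

### 1.3 Organization of the paper

Section 2 defines REC and proves its exactness and necessity. Section 3 treats unknown drift, Section 4 gives applications to testing, and Section 5 lists limitations. All proofs are in Appendix A.

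## 2 Random-Eviction Calibration (REC)

We condition throughout on the states and the non-null covariates, and all assumptions refer to this conditional law. Non-nulls never change the calibration set, so until Section 4 we index only the nulls. The initial calibration points are $X_{-n+1},\dots,X_0$, with $n\ge1$, and the null test points are $X_1,\dots,X_T$. They take values in a standard Borel space. Write $\mathsf U$ for the uniform law on $[0,1]$, and put $\rho=n/(n+1)$.

### 2.1 Recap: online conformal p-values

Let $C_t$ index the calibration points at time $t$, and let $B_t=C_t\cup\{t\}$. Given scores $S_i=s(X_i)$ and independent variables $\xi_t\sim\mathsf U$, the conformal p-value is

$$
p_t=\sum_{i\in B_t}q_{t,i}\big(\mathbb I\{S_i<S_t\}+\xi_t\,\mathbb I\{S_i=S_t\}\big),\qquad
q_{t,i}=\frac{w_t(X_i)}{\sum_{j\in B_t}w_t(X_j)}. \tag{1}
$$

The weight functions $w_t>0$ are known and nonrandom. The *unweighted* case is $w_t\equiv1$. Lu et al. take $C_t=\{-n+1,\dots,t-1\}$.

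### 2.2 Forgetting by random eviction

**Algorithm 1 (REC).** Start with $C_1=\{-n+1,\dots,0\}$. At each step:

1. Compute $p_t$ by (1).
2. Once feedback confirms a null, draw $I_t\in B_t$ with probabilities $q_{t,i}$, using fresh randomness.
3. Set $C_{t+1}=B_t\setminus\{I_t\}$ and *release* the value $Y_t=X_{I_t}$.

The new point may itself be evicted. The score function at step $t$ may depend on $p_{1:t-1}$, on $Y_{1:t-1}$, and on the multiset $\{X_i:i\in B_t\}$. It may not use the evicted indices.

### 2.3 Theoretical guarantee under weighted exchangeability

**Assumption 1.** The law of $(X_{-n+1},\dots,X_T)$ has density $\prod_{t=1}^T w_t(x_t)$ with respect to a $\sigma$-finite measure that is invariant under permutations of the coordinates.

Without weights this is exchangeability, as assumed by Lu et al. It also covers independent observations with $X_i\sim P$ for $i\le0$ and $X_t\sim P_t$ for $t\ge1$, where $P$ is unknown and $dP_t/dP\propto w_t$.

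**Theorem 1 (Exact independence).** *Suppose Assumption 1 holds. Let $Z_t$ list the points indexed by $C_{t+1}$ in uniformly random order. For every $t\le T$, the p-values $p_1,\dots,p_t$ are i.i.d. uniform and independent of*

$$
\mathbf W_t=(Z_t,\ Y_1,\dots,Y_t,\ X_{t+1},\dots,X_T).
$$

*Moreover, $\mathbf W_t$ has the same law as $(X_{-n+1},\dots,X_T)$.*

For i.i.d. data, the p-values, the released values and the current calibration sample are therefore mutually independent. Each observation can serve first for calibration and afterwards for unrestricted training.

### 2.4 Necessity of random, geometric forgetting

In this subsection the scores form an infinite i.i.d. sequence with continuous distribution function $F$, and (1) is unweighted. We measure accuracy by

$$
e_t=\mathbb E\,(p_t-F(S_t))^2 .
$$

REC has $e_t=1/\{6(n+1)\}$ at every step, by Lemma 1 below. Let $H_m=\sum_{j=1}^m1/j$.

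**Theorem 2 (Which calibration sets can forget).**

*(a) Let the sets $C_t$ be deterministic. The p-values are independent if and only if, for all $1\le s<t$,*

$$
B_s\subseteq C_t\quad\text{or}\quad B_s\cap C_t=\varnothing. \tag{2}
$$

*If (2) holds and $|C_t|\le n$ for all $t$, then the times with $C_t=\varnothing$ have lower density at least $1/(n+1)$, and*

$$
\liminf_{T\to\infty}\frac1T\sum_{t\le T}e_t\ge\frac{H_{n+1}}{6(n+1)}.
$$

*(b) Let $(C_t)$ be independent of the scores and of $(\xi_t)$, with $|C_t|=n$ and $C_{t+1}\subset B_t$. The p-values are uncorrelated if and only if $\Pr(s\in C_t)=\rho^{t-s}$ for all $1\le s<t$.*

*(c) Let $(C_t)$ be chosen in any way, possibly using the data. If, for some finite $W$, we have $\varnothing\ne C_t\subseteq\{t-W,\dots,t-1\}$ for all $t$, then $(p_t)$ is not an i.i.d. uniform sequence.*

By (a), a deterministic rule of bounded size must repeatedly restart from an empty set, where its p-value is pure noise. By (b), the survival curve of REC is forced even if one asks only for zero correlation.

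## 3 REC under Unknown Drift

We now run unweighted REC with a fixed score function. The null scores are independent, with $S_i\sim F_0$ for $i\le0$ and $S_t\sim F_t$ for $t\ge1$. These laws are arbitrary and unknown. Define

$$
K_T=\mathrm{KL}\big(\mathcal L(p_1,\dots,p_T)\,\big\|\,\mathsf U^{\otimes T}\big).
$$

By Pinsker's inequality, drift changes the probability of any event determined by the null p-values by at most $\sqrt{K_T/2}$.

### 3.1 A bound on the joint law

Let $D_{n+1}(G\|G')=n^{-1}\log\int(dG/dG')^{n+1}dG'$ be the Rényi divergence of order $n+1$. It is infinite unless $G\ll G'$.

**Theorem 3 (Joint validity under drift).** *For any laws $G_0=F_0,G_1,\dots,G_T$,*

$$
K_T\le\sum_{t=1}^T\Big\{\mathrm{KL}(F_t\|G_t)+n\,D_{n+1}(G_{t-1}\|G_t)\Big\}. \tag{3}
$$

*In particular, if $\bar F_0=F_0$ and $\bar F_t=\rho\bar F_{t-1}+(1-\rho)F_t$, then*

$$
K_T\le(1+\rho^{-2})\sum_{t=1}^T\mathrm{KL}(F_t\|\bar F_t). \tag{4}
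$$

The path $(G_t)$ is used only in the analysis. The first term in (3) measures how well it fits the true laws, and the second measures how fast it moves. For $F_t=G_t=N(\mu_t,1)$, the bound reads

$$
K_T\le\frac{n(n+1)}2\sum_{t=1}^T(\mu_t-\mu_{t-1})^2. \tag{5}
$$

Take $\mu_t=t/T$ and $n=o(\sqrt T)$. Then the total variation distance between the law of all $T$ p-values and $\mathsf U^{\otimes T}$ tends to zero. For the growing set, by contrast,

$$
\mathbb Ep_t-\tfrac12=\frac1{n+t}\sum_{i<t}\Big\{\Phi\Big(\frac{\mu_t-\mu_i}{\sqrt2}\Big)-\frac12\Big\}
$$

is bounded away from zero for $t\ge T/2$. Hence its relative entropy is at least $2\sum_t(\mathbb Ep_t-\frac12)^2$, which has order $T$.

### 3.2 Optimality analysis

The useless rule $p_t=\xi_t$ has $K_T=0$, so rules must be compared at a given accuracy. Let $\mathcal M(\beta,\varepsilon)$ be the class of models with independent scores $S_t\sim N(\mu_t,1)$, where $\mu_t=\mu_0$ for $t\le0$ and

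$$
|\mu_t-\mu_s|\le\varepsilon|t-s|^\beta .
$$

A *rule* is any randomized map from all the scores to $[0,1]^T$. It need not be online, rank-based or distribution-free. Call it *$a$-accurate* if

$$
\mathbb E\,\big(p_t-\Phi(S_t-\mu_t)\big)^2\le a
$$

for every $t\le T$ and every model in the class.

**Theorem 4 (Minimax optimality).** *There is an absolute constant $c>0$ with the following property. Let $0<\beta\le1$, $0<a\le10^{-3}$, $0<\varepsilon\le a^{\beta+1/2}$, $T\ge1/a$ and $n=\lfloor1/a\rfloor$. Then*

$$
c\,T\varepsilon^2a^{-2\beta}\ \le\ \inf_{a\text{-accurate rules}}\ \sup_{\mathcal M(\beta,\varepsilon)}K_T\ \le\ 3\,T\varepsilon^2a^{-2\beta}.
$$

*REC is $a$-accurate and satisfies the upper bound.*

The condition on $\varepsilon$ says that $a\ge\varepsilon^{2/(2\beta+1)}$, the usual squared-error rate for estimating such a mean. REC uses neither $\beta$, nor $\varepsilon$, nor Gaussianity. Thus exact distribution-free independence and bounded memory together cost at most a constant factor in robustness.

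## 4 Applications of REC to Online Conformal Testing

In this section $t$ counts all tests, null or not. Fix $0<s_0\le\alpha$ and numbers $\gamma_j\ge0$ with $\sum_{j\ge1}\gamma_j\le1$.

### 4.1 Error control under drift

The safe rule LFS of Lu et al. uses only past states and null decisions. Up to and including its first false rejection, its levels are

$$
\alpha_t=s_0\gamma_t+\sum_{j<t}\gamma_{t-j}\theta_j\alpha_j. \tag{6}
$$

**Corollary 1.** *Suppose the null p-values up to time $T$ have relative entropy at most $K$ from the i.i.d. uniform law. Let each $\alpha_t\ge0$ depend only on past states, non-null covariates and null p-values. With $A=\mathbb E\sum_{t\le T}(1-\theta_t)\alpha_t$,*

$$
\mathbb EV(T)\le A+\sqrt{2AK}+K/3 .
$$

*For LFS, moreover,*

$$
\mathrm{FDR}(T)\le\Pr\{V(T)\ge1\}\le s_0+\sqrt{2s_0K}+K/3 .
$$

With $s_0=\alpha/2$, LFS run on REC therefore has FDR at most $\alpha$ whenever the bound in Theorem 3 is at most $\alpha/6$. The case $K=0$ also covers the growing set under exchangeability. For LFS, this answers the question on FDR control in Section 4.2 of Lu et al. The reason is that LFS is conservative enough to control the familywise error rate.

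### 4.2 Rewarding true discoveries

LFS gives no reward for a true discovery, because that decision reveals information about the calibration set. The released points allow such rewards to be restored.

For a non-null $j$, let $\kappa(j)$ be the time at which $n$ further points have been released, with $\kappa(j)=\infty$ if this never happens. At that time, test $X_j$ again against those $n$ points, using its original score function, its level $\alpha_j$ and a fresh tie-breaker. Call the result $\tilde\delta_j$. The reported decision remains $\delta_j$. For a null $j$, put $\kappa(j)=j$ and $\tilde\delta_j=\delta_j$. Use the levels

$$
\alpha_t=s_0\gamma_t+\sum_{j<t}\gamma_{t-j}\theta_j\alpha_j+(\alpha-s_0)\sum_{j:\,\kappa(j)<t}\gamma_{t-\kappa(j)}\tilde\delta_j. \tag{7}
$$

**Corollary 2.** *Suppose the nulls are exchangeable. Let the score be trained in any way on past released values, null p-values and non-null covariates. Then unweighted REC with levels (7) satisfies $\mathrm{mFDR}(T)\le\alpha$ for all $T$.*

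## 5 Concluding Remarks

Evicting a random calibration point instead of the oldest one restores exact independence, and it gives the optimal order of joint validity under drift.

The guarantees average over the eviction draws, as Theorem 2(a) shows they must. Rejections at levels below $1/(n+1)$ depend on the tie-breaker. Theorem 3 requires independent observations and a fixed score, and the constants in Theorem 4 are not sharp. We have not studied empirical performance. Extending the drift bound to learned scores, and exploiting smoothness $\beta>1$, remain open.

## Appendix A. Technical Details

### A.1 Auxiliary lemmas

**Lemma 1.** *In the setting of Section 2.4, let the sets $C_t$ be deterministic. Then $\mathbb Ep_t=1/2$ and $e_t=1/(6|B_t|)$. For $1\le s<t$,*

$$
12\,|B_s||B_t|\,\mathrm{Cov}(p_s,p_t)=|C_s\cap C_t|-|C_s|\,\mathbb I\{s\in C_t\}. \tag{8}
$$

*Proof.* Let $m=|B_t|$. Given $F(S_t)=u$, the variable $mp_t$ is the sum of a $\mathrm{Bin}(m-1,u)$ variable and an independent uniform. This gives the mean. The conditional squared error is

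$$
m^{-2}\big\{(m-1)u(1-u)+\tfrac1{12}+(\tfrac12-u)^2\big\},
$$

whose integral over $u$ is $1/(6m)$. For $i\in C_s$ and $j\in C_t$, the covariance of $\mathbb I\{S_i<S_s\}$ and $\mathbb I\{S_j<S_t\}$ is $1/12$ if $j=i$, is $-1/12$ if $j=s$, and is zero otherwise. Summing gives (8). ∎

We use the Donsker–Varadhan inequality

$$
\mathbb E_\nu f\le\mathrm{KL}(\nu\|Q)+\log\mathbb E_Qe^f. \tag{9}
$$

**Lemma 2.** *(i) If $\nu^+$ is an exchangeable law on $\mathbb R^{n+1}$ and $\nu$ is the law of its first $n$ coordinates, then*

$$
\mathrm{KL}(\nu^+\|G^{\otimes(n+1)})\ge\rho^{-1}\mathrm{KL}(\nu\|G^{\otimes n}).
$$

*(ii) For any law $\nu$ on $\mathbb R^n$,*

$$
\mathrm{KL}(\nu\|G'^{\otimes n})\le\rho^{-1}\mathrm{KL}(\nu\|G^{\otimes n})+nD_{n+1}(G\|G').
$$

*Proof.* Part (i) is Han's inequality. For $z\sim\nu^+$, let $d_k=\mathbb E\,\mathrm{KL}(\mathcal L(z_k\mid z_{1:k-1})\|G)$. By convexity, dropping $z_1$ from the conditioning cannot increase $d_{k+1}$, and by exchangeability the result is $d_k$. So $d_k$ is nondecreasing, and $d_{n+1}\ge n^{-1}\sum_{k\le n}d_k$. The chain rule gives (i).

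For (ii), assume the right side is finite and let $\ell=\log(dG^{\otimes n}/dG'^{\otimes n})$. The left side equals $\mathrm{KL}(\nu\|G^{\otimes n})+\mathbb E_\nu\ell$. Apply (9) with $f=n\ell$ and $Q=G^{\otimes n}$, for which $\log\mathbb E_Qe^{f}=n^2D_{n+1}(G\|G')$. ∎

### A.2 Proof of Theorem 1

We use induction on $t$. The case $t=0$ holds because the law in Assumption 1 is symmetric in the initial points.

Assume the claim at $t-1$. Let $M$ be the multiset of the $n+1$ entries of $(Z_{t-1},X_t)$, and put

$$
\mathcal H=\sigma(M,\ p_{1:t-1},\ Y_{1:t-1},\ X_{t+1:T}).
$$

The vector $\mathbf W_{t-1}$ has the law in Assumption 1 and is independent of $p_{1:t-1}$. Permuting the entries of $(Z_{t-1},X_t)$ preserves the dominating measure and changes only the factor $w_t$ of the density. Given $\mathcal H$, therefore, $(Z_{t-1},X_t)$ is an ordering of $M$ chosen with probability proportional to $w_t$ of its last entry. Call this conditional law $\nu$.

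The score function is $\mathcal H$-measurable. Formula (1) is thus the randomized probability integral transform of the score of $X_t$ under $\nu$. Hence $p_t$ is uniform given $\mathcal H$.

By the eviction rule, $(Z_t,Y_t)$ also has law $\nu$, even conditionally on $\mathcal H$, $Z_{t-1}$, $X_t$ and $\xi_t$. This has two consequences. First, $(p_{1:t-1},\mathbf W_t)$ has the same law as $(p_{1:t-1},\mathbf W_{t-1})$. Second, $p_t$ remains uniform given $\mathcal H$ and $(Z_t,Y_t)$, so it is independent of $(p_{1:t-1},\mathbf W_t)$. This proves the claim at $t$. ∎

### A.3 Proof of Theorem 2

*(a)* The right side of (8) vanishes exactly when (2) holds, so (2) is necessary. Conversely, assume (2) and fix $s$. Condition on the multiset of scores in $B_s$, on all other scores, and on $(\xi_t)_{t>s}$. Every later p-value is then fixed, while $p_s$ is uniform. This proves independence.

Under (2), the maximal sets among $B_1,\dots,B_T$ are disjoint and cover $\{1,\dots,T\}$. At most $n$ of them contain an initial index, and these cover at most $n^2$ tests. Any other maximal set has the form $\{t_1<\dots<t_m\}$ with $m\le n+1$, and $B_{t_j}\subseteq\{t_1,\dots,t_j\}$. Hence $C_{t_1}=\varnothing$, and by Lemma 1,

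$$
\sum_{j\le m}e_{t_j}\ge\frac{H_m}6\ge\frac{m\,H_{n+1}}{6(n+1)}.
$$

Summing over these sets proves both assertions.

*(b)* Given the calibration sets, every p-value has mean $1/2$. The unconditional covariance is therefore obtained by taking expectations in (8). Fix $t$, and let $b_s=\mathbb E|C_s\cap C_t|$ and $\pi_s=\Pr(s\in C_t)$. Evicted points never return, so $C_s\cap C_t=\{i\in C_t:i<s\}$. Thus $b_{s+1}=b_s+\pi_s$ and $b_t=n$.

Zero correlation means that $b_s=n\pi_s$ for all $s<t$. This gives $b_s=\rho b_{s+1}$, and hence $\pi_s=\rho^{t-s}$. Conversely, these values of $\pi_s$ give $b_s=n-\sum_{j=1}^{t-s}\rho^j=n\pi_s$.

*(c)* If $S_t$ is below all its calibration scores, then $p_t=\xi_t/|B_t|\le1/2$. So $p_t>1/2$ implies that one of the preceding $W$ scores is below $S_t$.

Split $1,\dots,kW$ into $k$ consecutive blocks of length $W$, and suppose all these p-values exceed $1/2$. Applied at the minimum of a block other than the first, the observation gives a smaller score in the preceding block. The $k$ block minima are therefore increasing, an event of probability $1/k!$. If the p-values were i.i.d. uniform, we would have $2^{-kW}\le1/k!$. This fails for large $k$. ∎

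### A.4 Proof of Theorem 3

Identify each point with its score, and assume the right side of (3) is finite. Define

$$
L_t=\mathbb E\,\mathrm{KL}\big(\mathcal L(Z_t\mid p_{1:t})\,\|\,G_t^{\otimes n}\big),
$$

so that $L_0=K_0=0$.

One step of REC is a Markov kernel from $(Z_{t-1},S_t)$ to $(p_t,Z_t,Y_t)$. By Theorem 1 for a single step, it maps $G_t^{\otimes(n+1)}$ to $\mathsf U\otimes G_t^{\otimes(n+1)}$. Given $p_{1:t-1}$, its actual input law is $\mathcal L(Z_{t-1}\mid p_{1:t-1})\otimes F_t$. Data processing and the chain rule give

$$
\begin{aligned}
&K_t+\mathbb E\,\mathrm{KL}\big(\mathcal L(Z_t,Y_t\mid p_{1:t})\,\|\,G_t^{\otimes(n+1)}\big)\\
&\qquad\le K_{t-1}+\mathbb E\,\mathrm{KL}\big(\mathcal L(Z_{t-1}\mid p_{1:t-1})\,\|\,G_t^{\otimes n}\big)+\mathrm{KL}(F_t\|G_t).
\end{aligned}
$$

The vector $(Z_t,Y_t)$ is a fresh uniform shuffle, so it is exchangeable given $p_{1:t}$. Apply Lemma 2(i) on the left and Lemma 2(ii) on the right:

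$$
K_t+\rho^{-1}L_t\le K_{t-1}+\rho^{-1}L_{t-1}+nD_{n+1}(G_{t-1}\|G_t)+\mathrm{KL}(F_t\|G_t).
$$

Iterating and using $L_T\ge0$ proves (3).

For (4), take $G_t=\bar F_t$ and let $x=dF_t/d\bar F_t\in[0,n+1]$. Then $d\bar F_{t-1}/d\bar F_t=1+(1-x)/n$. Put

$$
\psi(x)=\Big(1+\frac{1-x}n\Big)^{n+1}-1-\rho^{-1}(1-x).
$$

Since $\int x\,d\bar F_t=1$ and $\log y\le y-1$,

$$
nD_{n+1}(\bar F_{t-1}\|\bar F_t)\le\int\psi(x)\,d\bar F_t .
$$

We have $\psi(1)=\psi'(1)=0$ and $x\psi''(x)=\rho^{-1}x\{1+(1-x)/n\}^{n-1}$. On $[0,n+1]$ the last expression is largest at $x=\rho^{-1}$, where it is at most $\rho^{-2}$. Integrating twice from $1$ gives $\psi(x)\le\rho^{-2}(x\log x-x+1)$. Thus the Rényi term is at most $\rho^{-2}\mathrm{KL}(F_t\|\bar F_t)$. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Let $J$ satisfy $\Pr(J=j)=(1-\rho)\rho^j$ for $j\ge0$. Since $n\ge1000$, we have $\mathbb EJ^2=n(2n+1)\le2.1n^2$. By Jensen's inequality,

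$$
\Delta_t:=\mathbb E(\mu_t-\mu_{(t-J)_+})^2\le\varepsilon^2(\mathbb EJ^2)^\beta\le2.1\,\varepsilon^2a^{-2\beta}\le2.1a.
$$

The law $\bar F_t$ is the mixture of the laws $F_{(t-J)_+}$, so convexity gives $\mathrm{KL}(F_t\|\bar F_t)\le\Delta_t/2$. Now (4) yields $K_T\le3T\varepsilon^2a^{-2\beta}$.

For accuracy, condition on $C_t$ and $S_t$. The variance of $p_t$ is at most $1/\{4(n+1)\}\le a/4$. Its bias for $\Phi(S_t-\mu_t)$ is at most

$$
\frac1{\sqrt{2\pi}\,(n+1)}\sum_{i\in B_t}|\mu_t-\mu_i|+\frac a2
$$

in absolute value. A uniformly chosen index of $B_t$, with initial indices replaced by $0$, has the law of $(t-J)_+$. The mean squared error is therefore at most $a/4+\Delta_t/\pi+a^2/2\le a$.

**Lower bound.** Fix an $a$-accurate rule. Let $m=\lfloor1/(200a)\rfloor\ge1/(250a)$, and form $N=\lfloor T/(2m)\rfloor\ge T/(4m)$ consecutive blocks of length $2m$. Define

$$
h_j=\tfrac12\varepsilon m^{\beta-1}\min(j,2m-j),\qquad1\le j\le2m.
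$$

Then $h_j\le\sqrt a/2$, and the Euclidean norm satisfies $\|h\|^2\ge\varepsilon^2m^{2\beta+1}/6$. For $\sigma\in\{\pm1\}^N$, set $\mu^\sigma_t=\sigma_bh_j$ at position $j$ of block $b$, and $\mu^\sigma_t=0$ elsewhere. These models belong to the class, because

$$
|\mu_t^\sigma-\mu_s^\sigma|\le\min(\varepsilon m^{\beta-1}|t-s|,\ \varepsilon m^\beta)\le\varepsilon|t-s|^\beta .
$$

Consider the statistic $r_t=p_t-\Phi(S_t)$. Under each of these models,

$$
(\mathbb E_\sigma r_t^2)^{1/2}\le\sqrt a+|\mu^\sigma_t|/\sqrt{2\pi}\le1.2\sqrt a .
$$

Let $P_+$ and $P_-$ be the joint laws of the scores and the rule's randomness for two sign vectors that differ only in $\sigma_b$. Then

$$
\int(\sqrt{dP_+}-\sqrt{dP_-})^2=2(1-e^{-\|h\|^2/2})\le\|h\|^2 .
$$

By Cauchy–Schwarz,

$$
|\mathbb E_+r_t-\mathbb E_-r_t|\le\|h\|\,(2\mathbb E_+r_t^2+2\mathbb E_-r_t^2)^{1/2}\le2.4\sqrt a\,\|h\|.
$$

Now draw $\sigma$ uniformly. At position $j$ of block $b$, we obtain

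$$
|\mathbb E\,\sigma_br_t|\le1.2\sqrt a\,\|h\|,\qquad
\mathbb E\,\sigma_b\{\Phi(S_t)-\tfrac12\}=\Phi(h_j/\sqrt2)-\tfrac12\ge h_j/4 .
$$

Let $Q_\sigma=\sum_t\mu^\sigma_t(p_t-\frac12)$. Since $\sum_jh_j\le\sqrt{2m}\,\|h\|$,

$$
\mathbb EQ_\sigma\ge N\|h\|^2\big(\tfrac14-1.2\sqrt{2ma}\big)\ge N\|h\|^2/8 .
$$

Under $\mathsf U^{\otimes T}$, the inequality $\sinh(y)/y\le e^{y^2/6}$ gives $\log\mathbb Ee^{\lambda Q_\sigma}\le\lambda^2N\|h\|^2/24$. Apply (9) with $f=3Q_\sigma/2$ and average over $\sigma$:

$$
\max_\sigma K_T\ge\frac{3N\|h\|^2}{32}\ge\frac{T\varepsilon^2m^{2\beta}}{256}\ge\frac{T\varepsilon^2a^{-2\beta}}{256\cdot250^2}.\qquad∎
$$

### A.6 Proof of Corollary 1

If the null p-values are i.i.d. uniform, successive conditioning shows that, for $\eta>0$,

$$
\mathbb E\exp\Big\{\eta V(T)-(e^\eta-1)\sum_{t\le T}(1-\theta_t)\alpha_t\Big\}\le1 .
$$

Under their actual law, (9) therefore gives $\eta\,\mathbb EV(T)\le(e^\eta-1)A+K$. For $0<\eta<3$ we have $e^\eta-1-\eta\le\eta^2/\{2(1-\eta/3)\}$. Writing $1/\eta=1/3+u$ gives

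$$
\mathbb EV(T)\le A+\frac A{2u}+Ku+\frac K3 .
$$

Minimizing over $u>0$ proves the first claim.

For LFS, set all levels to zero after the first false rejection. The stopped rule makes $\mathbb I\{V(T)\ge1\}$ false rejections. Summing (6) shows that its levels satisfy $\sum_t(1-\theta_t)\alpha_t\le s_0$. Apply the first claim to this rule. ∎

### A.7 Proof of Corollary 2

By Theorem 1, each null p-value is uniform given the earlier null p-values and released values. These determine its level, together with independent tie-breakers. Summing (7) therefore gives

$$
\mathbb EV(T)\le\mathbb E\sum_{t\le T}(1-\theta_t)\alpha_t\le s_0+(\alpha-s_0)\sum_{j:\,\kappa(j)<T}\mathbb E\tilde\delta_j .
$$

The times $\kappa(j)$ are fixed because we have conditioned on the states.

Take a non-null $j$ with $\kappa(j)<T$, preceded by $k$ nulls, and use the null indexing of Section 2. By exchangeability and Theorem 1 at steps $k$ and $k+n$,

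$$
(p_{1:k},\,Y_{1:k},\,Z_k)\ \overset d=\ (p_{1:k},\,Y_{1:k},\,Y_{k+1:k+n}).
$$

The level and score function of test $j$ depend only on the first two components and on independent tie-breakers. Hence $\mathbb E\tilde\delta_j=\mathbb E\delta_j$. For null $j$ this holds by definition. It follows that

$$
\mathbb EV(T)\le s_0+(\alpha-s_0)\,\mathbb ER(T)\le\alpha\,\mathbb E[1\vee R(T)].\qquad∎
$$
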